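# The Price of Calibeating Arm by Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study treatment effect estimation in a randomized trial with a black-box prediction score. For a single mean, isotonic calibration is known to *calibeat* the score, matching the asymptotic variance of its best monotone transformation. We determine how much of this guarantee survives when each arm is analyzed separately and the results are subtracted. If each arm calibrates its own score, every calibration rule can lose an unbounded factor to the unadjusted or the uncalibrated estimator. With a common score, isotonic calibration loses at most a factor of $4/3$, and this constant is sharp. Our main result covers all differences of arm-specific estimates. When the conditional treatment effect lies within $\epsilon$ of a constant, their minimax regret against the best monotone adjustment has exact order $n^{-2/3}+\sqrt{\epsilon/n}$. For unrestricted estimators the order is $n^{-2/3}$. In the worst case, separating the arms therefore raises the cost of calibration from order $n^{1/3}$ participants to order $n^{1/2}$. Exactly unbiased estimators attain both rates.

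## 1 Introduction

We study covariate adjustment in a two-arm trial in which a black-box model supplies a score for every participant. Such a score may rank participants well and still be on the wrong scale. For a single mean with missing outcomes, van der Laan and van der Laan (2026) propose to regress the outcome isotonically on the score and average the fitted values over all units. Their estimator is at least as efficient as every augmented inverse-probability weighted (AIPW) estimator built from a nondecreasing transformation of the score. Borrowing a term from Foster and Hart (2023), they say that it *calibeats* the score.

A trial contains two such problems, one per arm. In an appendix, the same authors solve each and subtract, without making an efficiency claim for the difference. Arm-by-arm analysis is standard. It is also recommended for objectivity, because separate teams can model the two arms without seeing the treatment effect (Tsiatis et al., 2008). With linear working models in common covariates, separate fits are asymptotically optimal among linear adjustments (Lin, 2013).

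Isotonic calibration behaves differently. Suppose that two thirds of participants are treated, the score $T$ is a fair sign, and the potential outcomes are $Y(1)=T$ and $Y(0)=-T$. The difference in means has asymptotic variance $9/2$, while the calibrated estimator has asymptotic variance $6$. We ask whether a better calibrator can repair this, or whether the separation of the arms is itself responsible.

**Contributions.** We give three answers, for increasingly general procedures.

First, when each arm has its own score, no rule that calibrates the two scores separately stays within a constant factor of both the difference in means and uncalibrated AIPW (Theorem 1).

Second, with a common score, arm-by-arm isotonic calibration is within a factor $4/3$ of the best monotone adjustment. We find its exact worst-case loss against the difference in means at every allocation. No monotone rule that preserves a perfect score does better (Theorem 2).

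Third, we allow each analyst an arbitrary procedure that uses all scores, all assignments and the outcomes of one arm. The first-order loss can then be removed, but a polynomial gap to a joint analysis remains. We determine both minimax rates up to constants, as functions of the heterogeneity of the treatment effect (Theorem 3).

Section 2 sets up the problem. Section 3 treats calibration rules, and Section 4 gives the minimax theory. Proofs are in the appendices.

### 1.1 Related work

**Harm from regression adjustment.** Freedman (2008) showed that adjustment can reduce precision, and Lin (2013) showed that separate linear fits avoid this. Guo and Basse (2023) extended the validity of separate fits to nonlinear models. The closest precursor of Section 3 is Cohen and Fogarty (2024). They show by simulation that separate nonlinear fits can lose to the difference in means, even after linear calibration within each arm. Their remedy regresses each arm's outcomes on *both* fitted functions. See also Bannick et al. (2023) and Su et al. (2023), and Arbour et al. (2026) for within-arm calibration of AI predictions. The possibility of harm is thus known. Our contribution is its sharp size and lower bounds over all rules.

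**Joint adjustment.** Choosing one adjustment to minimize the variance of the contrast is the empirical efficiency maximization of Rubin and van der Laan (2008). Our joint estimator applies that principle to monotone functions. Exact unbiasedness through sample splitting goes back at least to Aronow and Middleton (2013).

**Second-order lower bounds.** Dalalyan et al. (2006) and Mou et al. (2022) relate higher-order terms in semiparametric risk to the difficulty of estimating a nuisance function. Those bounds apply to unrestricted estimators and do not distinguish separate from joint analyses. To our knowledge, no minimax separation between the two was known. The rates $n^{-1/2}$ and $n^{-2/3}$ are familiar as the linear and nonlinear rates for regression under bounded variation (Donoho and Johnstone, 1998), but our lower bound assumes no linearity. It uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Our upper bounds use an offset argument in the style of Liang et al. (2015).

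## 2 Two-Arm Setup

### 2.1 Data structure and notation

We observe $n$ i.i.d. copies of $(X,A,Y)$, where $Y=Y(A)$ and the potential outcomes are square-integrable. The treatment $A$ is Bernoulli$(\pi)$ and independent of $(X,Y(0),Y(1))$, with $\pi\in(0,1)$ known. The target is $\tau=\mathbb E[Y(1)-Y(0)]$. Write
$$
\pi_1=\pi,\qquad \pi_0=1-\pi,\qquad w_a=1-\pi_a,\qquad \kappa=\pi(1-\pi).
$$
Positive constants $c,C,n_0$ depend only on $\pi$ and may change between occurrences.

Arm $a$ has a fixed score $m_a=m_a(X)$. Except in Theorem 1, both arms use the same score $T$, and we put
$$
\eta_a(t)=\mathbb E[Y(a)\mid T=t],\qquad \Delta=\eta_1-\eta_0,\qquad g^*=w_1\eta_1+w_0\eta_0 .
$$
Uniform statements refer to the following model.

**Assumption 1 (Model $\mathcal P_\epsilon$).** For $\epsilon\in[0,2]$, the following hold almost surely for $a=0,1$:

1. $|\eta_a(T)|\le1$;
2. $\mathbb E[\{Y(a)-\eta_a(T)\}^6\mid T]\le15$;
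3. $|\Delta(T)-c_P|\le\epsilon$ for some constant $c_P$.

The distribution of the score is arbitrary, and nothing is assumed to be monotone. Condition 2 admits standard normal errors. Condition 3 measures effect heterogeneity and is vacuous at $\epsilon=2$.

### 2.2 Review of AIPW and the monotone benchmark

Let $\mathbb P_n$ be the pooled empirical mean and $\mathbb P_{n,a}$ the mean in arm $a$. Given functions $f_a$ of $X$, AIPW estimates $\mathbb E[Y(a)]$ by $\mathbb P_nf_a+\mathbb P_{n,a}(Y-f_a)$ (Robins et al., 1994). The difference of the two estimates depends on $(f_1,f_0)$, to first order, only through $g=w_1f_1+w_0f_0$. Its asymptotic variance at the $\sqrt n$ scale is
$$
V(g)=\frac{\operatorname{Var}\{Y(1)-g\}}{\pi_1}+\frac{\operatorname{Var}\{Y(0)-g\}}{\pi_0}. \tag{1}
$$
The difference in means has $g=0$. Uncalibrated AIPW has $g_{\rm raw}=w_1m_1+w_0m_0$.

We repeatedly use the inner-product identity
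$$
w_1\|e_1\|^2+w_0\|e_0\|^2=\|w_1e_1+w_0e_0\|^2+\kappa\|e_1-e_0\|^2. \tag{2}
$$
It shows that, for functions $g$ of a common score,
$$
V(g)=V(g^*)+\kappa^{-1}\operatorname{Var}(g-g^*),\qquad V(g^*)\ge\operatorname{Var}\Delta(T). \tag{3}
$$
The analogue of calibeating in a trial is to attain
$$
V_\uparrow=\min\{V(g):\ g\text{ is a nondecreasing square-integrable function of }T\}.
$$
The minimizer is the isotonic projection $g_0$ of $g^*$. When $g^*$ is nondecreasing, $V_\uparrow=V(g^*)$ is the semiparametric efficiency bound based on the score.

## 3 Calibrating Each Arm Separately

A *calibration rule* $\Phi$ assigns to each arm $a$ and each law of $(m_a,Y(a))$ a function $f_a$ with $f_a(m_a)\in L^2$. We write $g_\Phi=w_1f_1(m_1)+w_0f_0(m_0)$. This describes the large-sample limit of linear, Platt, histogram or isotonic calibration within each arm.

For isotonic calibration, $f_a$ is the least-squares nondecreasing function of the score, and we write $g_{\rm iso}$ for $g_\Phi$. Theorem 1 of van der Laan and van der Laan (2026) covers bounded outcomes, among others. It states that their estimator of a mean differs by $o_p(n^{-1/2})$ from AIPW based on this $f_a$. Applying it in each arm, conditionally on the assignments, shows that their treatment effect estimator has asymptotic variance $V(g_{\rm iso})$.

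### 3.1 Arm-specific scores

Errors in two scores can cancel in $g_{\rm raw}$ or reinforce each other. A rule that examines one score at a time cannot tell which occurs.

**Theorem 1 (Unbounded loss).** *For every calibration rule $\Phi$ and every $M>0$, there is a trial such that*
$$
V(g_\Phi)>M\min\{V(0),V(g_{\rm raw})\}>0 .
$$
*Its scores and outcomes are bounded, $Y(1)=Y(0)$, and each $\mathbb E[Y(a)\mid m_a]$ is linear and increasing. For linear and isotonic calibration, the trial can be chosen so that $V(g_\Phi)>MV(g_{\rm raw})$.*

### 3.2 A common score

With a common score the loss is bounded. Let $q=\min(\pi,1-\pi)$ and
$$
c_\pi=1+\frac{\sqrt{q(4-3q)}-q}{2}.
$$
This equals $(3+\sqrt5)/4\approx1.309$ at equal allocation. Its maximum is $4/3$, attained at $2{:}1$ allocation.

**Theorem 2 (Sharp first-order loss).**

*(i) In every trial with a common score,*
$$
V(g_{\rm iso})\le\tfrac43V_\uparrow,\qquad V(g_{\rm iso})\le c_\pi V(0),\qquad V(g_{\rm iso})\le V_\uparrow+\tfrac12\operatorname{Var}\Delta(T).
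$$

*(ii) Suppose $\Phi$ always returns nondecreasing functions and leaves the score unchanged whenever $Y(a)=T$. For every $\epsilon\in(0,2]$, there is a law in $\mathcal P_\epsilon$ for which*
$$
V(g_\Phi)\ge c_\pi V(0)\ge c_\pi V_\uparrow>0,\qquad V(g_\Phi)-V_\uparrow\ge(c_\pi-1)\epsilon^2/4 .
$$

Isotonic calibration satisfies the hypotheses of part (ii). It is therefore minimax among such rules for the ratio to $V(0)$, and its worst-case excess variance over $\mathcal P_\epsilon$ has order $\epsilon^2$.

**Remark 1 (Other working models).** The proof of the $4/3$ bound uses only convexity. It applies to arm-by-arm least squares over any closed convex class that is invariant under adding constants, compared with the best member of that class.

**Remark 2 (Sharing the fitted functions).** The cross-arm linear calibration of Cohen and Fogarty (2024), applied to the two isotonic fits, need not attain $V_\uparrow$. Take $\pi=1/2$, $T$ uniform on three points, $\eta_1=(0,0,4)$ and $\eta_0=(2,3,0)$. The isotonic projections are $\eta_1$ and a constant. Their span misses the increasing function $g^*=(1,\frac32,2)$, and (3) gives an excess variance of $1/6$.

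## 4 Minimax Theory for Arm-by-Arm Estimators

### 4.1 The price of separation

We now drop all restrictions on how an arm is analyzed. Call an estimator *arm-wise* if it has the form $\widehat\mu_1-\widehat\mu_0$, where $\widehat\mu_a$ is a measurable function of all scores, all assignments, a shared random seed and the outcomes in arm $a$. This includes standardization and AIPW with arbitrary separately trained learners, with or without cross-fitting. Define the regret
$$
\mathcal R_n(\widehat\tau;\epsilon)=\sup_{P\in\mathcal P_\epsilon}\Bigl\{n\,\mathbb E_P(\widehat\tau-\tau)^2-V_\uparrow(P)\Bigr\}.
$$
When $V_\uparrow$ is of constant order, a regret of $r$ corresponds to wasting order $nr$ participants.

**Theorem 3 (Minimax regret).** *For all $n\ge n_0$ and $\epsilon\in[0,2]$,*
$$
c\Bigl(n^{-2/3}+\sqrt{\epsilon/n}\Bigr)\le\inf_{\widehat\tau\ \text{arm-wise}}\mathcal R_n(\widehat\tau;\epsilon)\le C\Bigl(n^{-2/3}+\sqrt{\epsilon/n}\Bigr),
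$$
$$
c\,n^{-2/3}\le\inf_{\widehat\tau}\mathcal R_n(\widehat\tau;\epsilon)\le C\,n^{-2/3}.
$$
*Both lower bounds hold already for laws with standard normal errors and nondecreasing $g^*$. The exactly unbiased estimators of Section 4.2 attain the upper bounds.*

Separation costs at most a constant factor in regret when $\epsilon\le n^{-1/3}$. Above that threshold it costs a factor of order $(\epsilon n^{1/3})^{1/2}$.

The lower bound rests on the following construction. The treated regression oscillates with amplitude about $\epsilon$ over $J$ score values. The control regression cancels the oscillation in $g^*$, except at about $1/\epsilon$ hidden values where $g^*$ steps upward. The analyst of the treated arm cannot identify those values. Correcting the chance imbalance at every value costs $J/n$, while leaving it uncorrected costs $\epsilon/J$. The two costs meet at $J=\sqrt{\epsilon n}$.

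The same construction with one hidden value shows that the obstruction persists for much smaller benchmark classes.

**Corollary 1 (Other benchmark classes).** *Let $\mathcal G$ be any class of functions of the score that contains the nondecreasing step functions with at most two jumps. For $n\ge n_0$, every arm-wise estimator satisfies*
$$
\sup_{P\in\mathcal P_2}\Bigl\{n\,\mathbb E_P(\widehat\tau-\tau)^2-\inf_{g\in\mathcal G}V(g)\Bigr\}\ge c\,n^{-1/2}.
$$

### 4.2 Estimators that attain the bounds

Order the participants by score, breaking ties by index. Split them into $B\le n$ consecutive bins, each of size at most $2n/B$. Let $\mathcal F_B\subset\mathbb R^n$ consist of the vectors $b+v$, where $b$ is constant on each bin and $v$ is nondecreasing with entries in $[-1,1]$. This set is closed and convex. Write $\operatorname{proj}_B$ for Euclidean projection onto it, and put $H_i=(A_i-\pi)/\kappa$.

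**Algorithm 1 (Cross-fitted calibration).**

1. Draw independent uniform fold labels $\xi_i\in\{1,2\}$.
2. For each arm $a$ and fold $k$, form the vector $\widetilde Y_a^{(k)}$ with entries $2\cdot\mathbf 1\{\xi_i\ne k,\,A_i=a\}\,Y_i/\pi_a$.
3. For the *arm-wise* estimator, take $B=1+\lfloor\sqrt{\epsilon n}\rfloor$ and set
$$
\widehat f_a^{(k)}=\operatorname{proj}_B\widetilde Y_a^{(k)},\qquad \widehat g^{(k)}=w_1\widehat f_1^{(k)}+w_0\widehat f_0^{(k)} .
$$
For the *joint* estimator, take $B=1$ and set
$$
\widehat g^{(k)}=\operatorname{proj}_1\bigl(w_1\widetilde Y_1^{(k)}+w_0\widetilde Y_0^{(k)}\bigr).
$$
4. Return $\widehat\tau=n^{-1}\sum_iH_i\bigl(Y_i-\widehat g_i^{(\xi_i)}\bigr)$.

The first estimator is indeed arm-wise, since it equals $\widehat\mu_1-\widehat\mu_0$ with
$$
\widehat\mu_a=\frac1n\sum_{i=1}^n\Bigl[\widehat f_{a,i}^{(\xi_i)}+\frac{\mathbf 1\{A_i=a\}}{\pi_a}\bigl(Y_i-\widehat f_{a,i}^{(\xi_i)}\bigr)\Bigr].
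$$
The free bin levels make each fit linear in the outcomes at coarse scales, so opposite trends in the two arms cancel. If $\epsilon$ is unknown, taking $\epsilon=2$ gives regret $O(n^{-1/2})$. The joint estimator needs no knowledge of $\epsilon$.

## 5 Conclusion

The calibeating guarantee for a single mean extends to treatment effects if the arms are combined before calibration. If they are calibrated separately, monotone rules lose at first order. Any arm-wise procedure that avoids this loss still pays a worst-case regret of order $n^{-1/2}$, against $n^{-2/3}$ for a joint analysis.

**Open questions.** We have not determined whether one arm-wise estimator attains the optimal rate for all $\epsilon$ simultaneously. At equal allocation, the worst ratio $V(g_{\rm iso})/V_\uparrow$ is located only between $(3+\sqrt5)/4$ and $4/3$. It would also be useful to know how much information the analysts must exchange to recover the joint rate.

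## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $X=(Z,W)$ be uniform on the disc of radius $2$, so that $Z$ and $W$ are uncorrelated with unit variance. For $\gamma\ge1$ and an independent fair sign $\zeta$, define two trials $P_\pm$ by
$$
Y(0)=Y(1)=Z+\zeta/\gamma,\qquad m_1=Z+\gamma W/w_1,\qquad m_0=Z\pm\gamma W/w_0 .
$$
By symmetry in $W$, the law of $(m_a,Y(a))$ is the same in both trials. The rule therefore returns the same $f_a$ in both.

By (1), $\kappa V(g)=\gamma^{-2}+\operatorname{Var}(Z-g)$. Thus $\kappa V(0)\le2$ in both trials. Under $P_-$ we have $g_{\rm raw}=Z$, so $\kappa V(g_{\rm raw})=\gamma^{-2}$.

Put $\beta_a=\operatorname{Cov}\{f_a(m_a),m_a\}/\operatorname{Var}(m_a)$ and $\bar\beta=w_1\beta_1+w_0\beta_0$. By rotational invariance, $\mathbb E[Z\mid m_a]$ and $\mathbb E[W\mid m_a]$ are linear in $m_a$. Hence $f_a(m_a)$ and $\beta_am_a$ have the same covariances with $Z$ and $W$. Projecting $Z-g_\Phi$ onto these two variables gives, under $P_\pm$,
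$$
\kappa V(g_\Phi)\ge(1-\bar\beta)^2+\gamma^2(\beta_1\pm\beta_0)^2 .
$$
If $\bar\beta\le1/2$ or $|\beta_1-\beta_0|\ge1/2$, then $V(g_\Phi)\ge\gamma^2V(g_{\rm raw})/4$ under $P_-$. Otherwise both slopes are positive and one exceeds $1/2$, so $V(g_\Phi)\ge\gamma^2V(0)/8$ under $P_+$. Take $\gamma^2>8M$.

Finally, $\mathbb E[Y(a)\mid m_a]=m_a/(1+\gamma^2/w_a^2)$. Linear and isotonic calibration both return this function. Its slope is at most $1/2$, so the first case applies. ∎

**Proof of Theorem 2(i).** Use covariance as the inner product, and let bars denote averages with weights $w_1,w_0$. Let $p_a$ be the isotonic projection of $Y(a)$, and put $r_a=Y(a)-p_a$. Then $g_{\rm iso}=\bar p$. Projection onto a cone containing the constants gives
$$
\langle r_a,p_a\rangle=0,\qquad\langle r_a,g\rangle\le0\quad\text{for every nondecreasing }g .
$$
Fix such a $g$. Set $x_a=Y(a)-g$ and $s^2=\kappa V(g)=\sum_aw_a\|x_a\|^2$. By (2),
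$$
\kappa V(\bar p)=s^2-\|\bar x\|^2+\|\bar r\|^2 . \tag{4}
$$

*First bound.* Since $\langle r_a,x_a-r_a\rangle=\langle r_a,p_a-g\rangle\ge0$, we have $\|2r_a-x_a\|\le\|x_a\|$. Averaging gives $\|2\bar r-\bar x\|\le s$. Therefore
$$
\kappa V(\bar p)\le s^2-\|\bar x\|^2+\tfrac14(\|\bar x\|+s)^2=\tfrac43s^2-\tfrac34(\|\bar x\|-s/3)^2\le\tfrac43\kappa V(g).
$$

*Second bound.* Put $\lambda=c_\pi-1$, the positive root of $\lambda(\lambda+q)=\kappa$. For $w\in\{w_0,w_1\}$ and real $x,y$,
$$
2\kappa xy-w^2x^2\le\lambda\{wx^2+(1-w)y^2\}, \tag{5}
$$
because the discriminant condition is $\lambda(\lambda+w)\ge\kappa$. Equality holds when $w=q$ and $x=\lambda y/q$.

Two nondecreasing functions of $T$ have nonnegative covariance, so $\|\bar p\|^2\ge\sum_aw_a^2\|p_a\|^2$. Taking $g=0$ in (4) and applying (5),
$$
\begin{aligned}
\kappa\{V(\bar p)-V(0)\}&=-\|\bar p\|^2-2\langle\bar p,\bar r\rangle\\
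&\le\sum_a\bigl\{2\kappa\|p_a\|\|r_{1-a}\|-w_a^2\|p_a\|^2\bigr\}\\
&\le\lambda\sum_aw_a(\|p_a\|^2+\|r_a\|^2)=\lambda\kappa V(0).
\end{aligned}
$$

*Third bound.* Write $d=p_1-p_0$. Using (4), $\bar x=\bar r+\bar p-g$ and the bilinear form of (2),
$$
\kappa\{V(\bar p)-V(g)\}\le-2\langle\bar r,\bar p\rangle=2\kappa\langle r_1-r_0,d\rangle=2\kappa\langle\Delta-d,d\rangle\le\tfrac12\kappa\|\Delta\|^2 . \qquad∎
$$

**Proof of Theorem 2(ii).** Choose the arm $a$ with $w_a=q$. Choose $x,y>0$ with $x=\lambda y/q$ and $x+y=\epsilon/2$. For a fair sign $\zeta$, let
$$
T=Y(a)=x\zeta,\qquad Y(1-a)=-y\zeta .
$$
This law belongs to $\mathcal P_\epsilon$. The rule returns $x\zeta$ in arm $a$. In the other arm it returns $\beta\zeta$ plus a constant, with $\beta\ge0$. Hence $\operatorname{Var}(g_\Phi-g^*)\ge(1-q)^2y^2$. By (3) and the equality case of (5),
$$
\kappa\{V(g_\Phi)-V(0)\}\ge(1-q)^2y^2-\{qx-(1-q)y\}^2=2\kappa xy-q^2x^2=\lambda\kappa V(0).
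$$
The claims follow from $V(0)\ge V_\uparrow\ge\operatorname{Var}\Delta(T)=\epsilon^2/4$. ∎

## Appendix B. Proof of the minimax lower bounds

### B.1 A Bayes risk inequality

Let $\varphi(x)=30x^2(1-x)^2$ on $[0,1]$, and put $\ell=\varphi'/\varphi$. For $x\sim\varphi$ and any smooth function $G$,
$$
\mathbb E\,\ell(x)=0,\qquad\mathbb E\,\ell(x)^2=40,\qquad\mathbb E\,G'(x)=-\mathbb E[G(x)\ell(x)]. \tag{6}
$$

Both of our priors have the following form. The covariate is the score, which takes values in $\{1,\dots,J\}$ with $J\le n$. Its probability vector $p$ is uniform on the simplex. The errors are standard normal, and
$$
\eta_a(j)=\theta_a/2+b_a(j),
$$
where $\theta_0,\theta_1\sim\varphi$. The variables $p$, $\theta_0$, $\theta_1$ and the pair $(b_0,b_1)$ are independent. Almost surely, $g^*$ is nondecreasing and $\max_j|b_1(j)-b_0(j)|\le d$. In this appendix, expectations include the prior.

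Fix an estimator whose regret is at most $\mathcal R<\infty$ at every law of the family. Let $\mathcal D$ comprise the scores, the assignments and the random seed. It is independent of $\eta=(\eta_0,\eta_1)$. Let $N_j$ count the participants with score $j$, and let $n_{aj}$ count those among them in arm $a$. The posterior mean of $p_j$ is $\bar p_j=(N_j+1)/(n+J)$.

Let $F(\eta)$ and $v(\eta)$ be the mean and variance of $\widehat\tau$ given $\mathcal D$ when the regression functions are $\eta$. Neither depends on $p$. Gaussian likelihood ratios have all moments, so a finite second moment at one value of $\eta$ makes $F$ smooth on $\mathbb R^{2J}$ and permits differentiation under the integral. With $\sigma_1=1$ and $\sigma_0=-1$, define
$$
D=F-\sum_j\bar p_j\Delta(j),\qquad
u_{aj}=\sigma_a\frac{\partial F}{\partial\eta_a(j)}-\frac{n_{aj}}{n\pi_a},\qquad
Z_{aj}=\frac{n_{aj}}{n\pi_a}-\bar p_j .
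$$
Then
$$
\sigma_a\,\partial D/\partial\eta_a(j)=u_{aj}+Z_{aj}. \tag{7}
$$
Put $Q=\sum_{a,j}u_{aj}^2/n_{aj}$. If $n_{aj}=0$, then $u_{aj}=0$ and the term is omitted. By Cauchy–Schwarz,
$$
\sum_{a,j}|u_{aj}|\le\sqrt{nQ}. \tag{8}
$$

**Lemma 1 (Small regret forces nearly uniform weights and small conditional bias).**
$$
\mathbb EQ+\tfrac12\mathbb ED^2\le K/n^2,\qquad\text{where }K=n\mathcal R+Jd^2+320/\kappa^2 .
$$

*Proof.* Given $(\mathcal D,\eta)$, the vector $p$ is Dirichlet with parameters $N_j+1$ and is independent of the outcomes. The Dirichlet covariance formula shows that the conditional variance of $\tau=\sum_jp_j\Delta(j)$ equals the conditional mean of $\operatorname{Var}_p(\Delta)/(n+J)$. Thus
$$
\mathbb E(\widehat\tau-\tau)^2=\mathbb Ev+\mathbb ED^2+\frac{\mathbb E\operatorname{Var}_p(\Delta)}{n+J}.
$$
Since $g^*$ is nondecreasing, $V_\uparrow=1/\kappa+\operatorname{Var}_p(\Delta)$. Also $\operatorname{Var}_p(\Delta)\le d^2$. The regret bound therefore gives
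$$
\mathbb Ev+\mathbb ED^2\le\frac1{n\kappa}+\frac{n\mathcal R+Jd^2}{n^2}. \tag{9}
$$

Given $(\mathcal D,\eta)$, the sums of errors in the cells $(a,j)$ are orthogonal and have variances $n_{aj}$. Their covariances with $\widehat\tau$ are $\partial F/\partial\eta_a(j)$. Bessel's inequality gives
$$
v\ge\sum_{a,j}\frac{\{u_{aj}+n_{aj}/(n\pi_a)\}^2}{n_{aj}}
=Q+\sum_a\frac2{n\pi_a}\sum_ju_{aj}+\sum_{a,j}\frac{n_{aj}}{(n\pi_a)^2}.
$$
Together with (8) and (9), this shows that $Q$ is integrable. The last term has mean $1/(n\kappa)$.

We have $\mathbb E\sum_jZ_{aj}=0$. Hence (7), followed by (6) in the variable $\theta_a$, yields
$$
\Bigl|\mathbb E\sum_ju_{aj}\Bigr|=2\bigl|\mathbb E[D\ell(\theta_a)]\bigr|\le2\sqrt{40\,\mathbb ED^2}.
$$
Consequently,
$$
\mathbb Ev\ge\mathbb EQ+\frac1{n\kappa}-\frac{4\sqrt{40\,\mathbb ED^2}}{n\kappa}
\ge\mathbb EQ+\frac1{n\kappa}-\frac12\mathbb ED^2-\frac{320}{n^2\kappa^2}.
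$$
Substitution into (9) proves the lemma. ∎

**Lemma 2 (Chance imbalance).** *If $t_1,\dots,t_J$ depend only on the scores, then*
$$
\mathbb E\sum_j|n_{1j}-t_j|\ge\tfrac14\kappa\sqrt{nJ}.
$$

*Proof.* Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$ for any nonzero $W$ with a finite fourth moment.

First condition on the scores, and let $W$ be the difference of two independent Binomial$(N_j,\pi)$ variables. Then $\mathbb EW^2=2\kappa N_j$ and $\mathbb EW^4\le2\kappa N_j+12\kappa^2N_j^2\le5\kappa N_j^2$. So the conditional mean of $|n_{1j}-t_j|$ is at least $\frac12\mathbb E|W|\ge\frac12\kappa\sqrt{N_j}$.

Next, $\mathbb EN_j=n/J$ and
$$
\mathbb EN_j^2=\frac nJ+\frac{2n(n-1)}{J(J+1)}\le\frac{3n^2}{J^2}.
$$
Taking $W=\sqrt{N_j}$ gives $\mathbb E\sqrt{N_j}\ge\sqrt{n/(3J)}$. Sum over $j$. ∎

### B.2 Unrestricted estimators

Take $h=n^{-1/3}$, $J=\lfloor n^{1/3}/2\rfloor$ and
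$$
b_0(j)=b_1(j)=h(j-1+x_j),
$$
with $x_j\sim\varphi$ independent. These laws lie in $\mathcal P_0$, have nondecreasing $g^*$, and have $d=0$. By (7) and (6) in the variable $x_j$,
$$
Z_{1j}-Z_{0j}=-\mathbb E[u_{1j}-u_{0j}\mid\mathcal D]-h^{-1}\mathbb E[D\ell(x_j)\mid\mathcal D].
$$
The variables $\ell(x_j)$ are conditionally orthogonal with second moment $40$. Bessel's inequality, Cauchy–Schwarz and (8) give
$$
\mathbb E\sum_j|Z_{1j}-Z_{0j}|\le\sqrt{n\,\mathbb EQ}+h^{-1}\sqrt{40J\,\mathbb ED^2}.
$$
Since $Z_{1j}-Z_{0j}=(n_{1j}-\pi N_j)/(n\kappa)$, Lemma 2 bounds the left side below by $\frac14\sqrt{J/n}$. Lemma 1 and $J\le h^2n$ bound the right side by $10\sqrt{K/n}$. Thus $K\ge J/1600$, and $\mathcal R\ge cn^{-2/3}$ for $n\ge n_0$. This holds for every $\epsilon$, because $\mathcal P_0\subset\mathcal P_\epsilon$.

### B.3 Arm-wise estimators

Choose integers $S,L\ge1$ and $h>0$ such that
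$$
h\le\kappa/80,\qquad Sh\le\pi/2,\qquad SL^2\le h^2n. \tag{10}
$$
Put $J=SL\le n$, and split the score values into $S$ consecutive groups of size $L$. In each group $s$, choose a hidden value $j_s$ uniformly at random. Draw $x_1,\dots,x_J\sim\varphi$. All these choices are independent. For $j$ in group $s$, set
$$
b_1(j)=h(s-1)+hx_j,\qquad b_0(j)=h(s-1)+\frac{w_1}{w_0}hy_j,\qquad
y_j=\begin{cases}-x_j,&j<j_s,\\0,&j=j_s,\\1-x_j,&j>j_s.\end{cases}
$$
Up to a constant,
$$
g^*(j)=h(s-1)+w_1h(x_j+y_j).
$$
Within group $s$, the sum $x_j+y_j$ runs in order through $0$, $x_{j_s}$ and $1$. Hence $g^*$ is nondecreasing. Moreover, $|\eta_a|\le\frac12+Sh/\pi\le1$, and we may take $d=h/\pi$. The laws therefore belong to $\mathcal P_\epsilon$ whenever $h\le\pi\epsilon$.

The variable $x_{j_s}$ enters $\eta_1(j_s)$ and no other coordinate of $\eta$. Let $\mathcal D'=(\mathcal D,j_1,\dots,j_S)$. By (7) and (6) in that variable,
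$$
Z_{1j_s}=-\mathbb E[u_{1j_s}\mid\mathcal D']-h^{-1}\mathbb E[D\ell(x_{j_s})\mid\mathcal D'].
$$
As before, conditional orthogonality gives
$$
\mathbb E\sum_s|Z_{1j_s}|\le\mathbb E\sum_s|u_{1j_s}|+h^{-1}\sqrt{40S\,\mathbb ED^2}. \tag{11}
$$

We now use the separation of the arms. Given $(\mathcal D,\eta)$, the estimates $\widehat\mu_1$ and $\widehat\mu_0$ are independent, and the law of $\widehat\mu_a$ depends on $\eta$ only through $\eta_a$. Thus $F(\eta)=F_1(\eta_1)-F_0(\eta_0)$, and each $u_{1j}$ is a function of $(\mathcal D,\eta_1)$. That pair is independent of the hidden values. By (8),
$$
\mathbb E\sum_s|u_{1j_s}|=\frac1L\mathbb E\sum_j|u_{1j}|\le\frac{\sqrt{n\,\mathbb EQ}}L .
$$
The same independence and Lemma 2 give
$$
\mathbb E\sum_s|Z_{1j_s}|=\frac1L\mathbb E\sum_j|Z_{1j}|\ge\frac{1-\pi}{4L}\sqrt{J/n}.
$$
Insert these bounds in (11), multiply by $L\sqrt n$, and apply Lemma 1 and (10):
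$$
\frac{1-\pi}4\sqrt J\le\sqrt K\Bigl(1+\frac{L\sqrt{80S}}{h\sqrt n}\Bigr)\le10\sqrt K .
$$
Since $d^2\le(1-\pi)^2/6400$, we conclude that
$$
n\mathcal R\ge\frac{(1-\pi)^2}{3200}\,J-\frac{320}{\kappa^2}. \tag{12}
$$

**Proof of the arm-wise lower bound in Theorem 3.** Set $h=\kappa\epsilon/160$. If $nh^3<1$, then $\sqrt{\epsilon/n}\le Cn^{-2/3}$, and Section B.2 suffices. Otherwise take
$$
S=\lfloor\pi/(2h)\rfloor,\qquad L=\lfloor\sqrt{nh^3}\rfloor .
$$
These satisfy (10), and $J\ge\frac\pi8\sqrt{nh}\ge\frac\pi8n^{1/3}$. For $n\ge n_0$, (12) gives $\mathcal R\ge c\sqrt{\epsilon/n}$. Combine this with Section B.2. ∎

**Proof of Corollary 1.** Take $S=1$, $h=\kappa/80$ and $L=\lfloor h\sqrt n\rfloor$. Then $g^*$ has at most two jumps, so $\inf_{\mathcal G}V=V(g^*)=V_\uparrow$ throughout the family. Apply (12). ∎

## Appendix C. Supporting lemmas for the upper bounds

Let $\Pi$ be the orthogonal projection that averages a vector within each bin, and write $f^\perp=f-\Pi f$. Norms are Euclidean unless indicated. If $f=b+v\in\mathcal F_B$, then $f^\perp=v-\Pi v$ is a difference of two nondecreasing vectors with entries in $[-1,1]$. Hence
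$$
\|f^\perp\|_\infty\le2,\qquad\operatorname{TV}(f^\perp)\le4,\qquad\|f^\perp\|_1\le4n/B, \tag{13}
$$
where $\operatorname{TV}(f)=\sum_i|f_{i+1}-f_i|$. The last bound holds because the oscillations of $v$ within the bins sum to at most $2$. Put $\Gamma=B+n^{1/3}$.

**Lemma 3 (Offset maximal inequality).** *If $z_1,\dots,z_n$ are independent with mean zero and $\mathbb Ez_i^6\le C$, then*
$$
\mathbb E\sup_{f\in\mathcal F_B-\mathcal F_B}\{2\langle z,f\rangle-\|f\|^2\}\le C\Gamma .
$$

*Proof.* The expression splits into a term in $\Pi f$ and a term in $f^\perp$. The first is at most $\|\Pi z\|^2$, whose mean is at most $CB$.

For the second, pad $z$ and $f^\perp$ with zeros to a length $m<2n$ that is a power of two. By (13), the padded $f^\perp$ has total variation at most $12$. Expand both vectors in the orthonormal Haar basis. Level $j$ has $2^j$ basis vectors, with disjoint supports of length $m2^{-j}$. The coefficients $f_{jl}$ of $f^\perp$ therefore satisfy
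$$
\sum_l|f_{jl}|\le6\sqrt{m2^{-j}}.
$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb Ez_{jl}^6\le C$.

For the constant basis vector and the levels with $2^j\le n^{1/3}$, use $2zf-f^2\le z^2$. These coordinates contribute at most $Cn^{1/3}$ in expectation. At each remaining level, put $\rho_j=2^jn^{-1/3}>1$ and $t_j=\rho_j^{1/3}$, and use
$$
2zf-f^2\le2t_j|f|+(|z|-t_j)_+^2\le2t_j|f|+z^6/t_j^4 .
$$
That level contributes at most $Cn^{1/3}(\rho_j^{-1/6}+\rho_j^{-1/3})$. These terms form a convergent geometric series. ∎

**Lemma 4 (Excess risk of the projection).** *Let $\eta\in[-1,1]^n$ be fixed and let $z$ be as in Lemma 3. Put*
$$
\widehat f=\operatorname{proj}_B(\eta+z),\qquad f^\circ=\operatorname{proj}_B\eta,\qquad\mathcal E=\|\eta-\widehat f\|^2-\|\eta-f^\circ\|^2 .
$$
*Then $\|\widehat f-f^\circ\|^2\le\mathcal E$, $\ \mathbb E\mathcal E\le C\Gamma$, and $\|\eta-f^\circ\|_\infty\le4$.*

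*Proof.* The first claim is the Pythagorean inequality for projection onto a convex set. The same inequality at $\eta+z$ gives
$$
\mathcal E\le2\langle z,\widehat f-f^\circ\rangle-\|\widehat f-f^\circ\|^2,
$$
so Lemma 3 proves the second. The set $\mathcal F_B$ is invariant under adding vectors that are constant on bins, so $\Pi f^\circ=\Pi\eta$. Hence $\eta-f^\circ=\eta^\perp-(f^\circ)^\perp$, and (13) proves the third. ∎

## Appendix D. Proof of the minimax upper bounds

Until the last step, condition on the scores, and identify a function of the score with its vector of values at $T_1,\dots,T_n$. The entries of $\widetilde Y_a^{(k)}$ are then independent, with mean vector $\eta_a$ and sixth moments at most $C$. The same holds for $w_1\widetilde Y_1^{(k)}+w_0\widetilde Y_0^{(k)}$, with mean vector $g^*$. Lemma 4 applies to all of these vectors. The population isotonic projection $g_0$ takes values in $[-1,1]$, so $g_0\in\mathcal F_B$.

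**Step 1: reduction to prediction error.** Define
$$
g^\circ=\begin{cases}\sum_aw_a\operatorname{proj}_B\eta_a&\text{for the arm-wise estimator},\\ \operatorname{proj}_1g^*&\text{for the joint estimator}.\end{cases}
$$
Put $r=g^*-g^\circ$ and $\delta^{(k)}=\widehat g^{(k)}-g^\circ$. Convexity and Lemma 4 give
$$
\|r\|_\infty\le4,\qquad\delta^{(k)}\in\mathcal F_B-\mathcal F_B,\qquad\mathbb E\|\delta^{(k)}\|^2\le C\Gamma .
$$
With $\bar\Delta=n^{-1}\sum_i\Delta_i$, write $n(\widehat\tau-\bar\Delta)=\Lambda-R_1-R_2$, where
$$
\Lambda=\sum_i\{H_i(Y_i-g_i^\circ)-\Delta_i\},\qquad R_k=\sum_{i:\,\xi_i=k}H_i\delta_i^{(k)} .
$$
Direct calculation gives
$$
\mathbb EH_i=0,\qquad\mathbb EH_i^2=1/\kappa,\qquad\mathbb E[H_iY_i]=\Delta_i,\qquad\mathbb E[H_i^2Y_i]=g_i^*/\kappa .
$$
Thus $\mathbb E\Lambda=0$ and $\mathbb E\Lambda^2=\sum_i\nu_i+\|r\|^2/\kappa$, where $\nu_i$ is the conditional variance of $H_i(Y_i-g_i^*)$.

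Given the fold labels and the observations outside fold $k$, the vector $\delta^{(k)}$ is fixed. It follows that
$$
\mathbb ER_k=0,\qquad\mathbb ER_k^2\le C\Gamma,\qquad\mathbb E[\Lambda R_k]=\kappa^{-1}\mathbb E\sum_{i:\,\xi_i=k}r_i\delta_i^{(k)} .
$$
In particular, $\widehat\tau$ has conditional mean $\bar\Delta$ and is unbiased for $\tau$.

The variables $z_i=(1-2\cdot\mathbf 1\{\xi_i=k\})r_i$ are independent, centered and bounded. Lemma 3 gives
$$
\mathbb E\langle z,\delta^{(k)}\rangle\le\tfrac12\mathbb E\|\delta^{(k)}\|^2+C\Gamma\le C\Gamma .
$$
Therefore $-2\mathbb E[\Lambda R_k]\le-\kappa^{-1}\mathbb E\langle r,\delta^{(k)}\rangle+C\Gamma$. Since
$$
\|r\|^2-\sum_k\langle r,\delta^{(k)}\rangle\le\frac12\sum_k\|r-\delta^{(k)}\|^2,
$$
we obtain
$$
n^2\mathbb E(\widehat\tau-\bar\Delta)^2\le\sum_i\nu_i+\frac1{2\kappa}\sum_{k=1}^2\mathbb E\|g^*-\widehat g^{(k)}\|^2+C\Gamma. \tag{14}
$$

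**Step 2: prediction error.** For the joint estimator, Lemma 4 gives directly
$$
\mathbb E\|g^*-\widehat g^{(k)}\|^2\le\|g^*-g_0\|^2+C\Gamma. \tag{15}
$$

For the arm-wise estimator, suppress the fold index. Compare the two fits with
$$
f_1'=g_0+w_0\Pi\Delta,\qquad f_0'=g_0-w_1\Pi\Delta,
$$
both of which lie in $\mathcal F_B$. Let $e_a=\eta_a-\widehat f_a$ and $e_a'=\eta_a-f_a'$. Then $\|e_a\|^2\le\|e_a'\|^2+\mathcal E_a$, where $\mathcal E_a$ is the excess risk in Lemma 4. Also,
$$
w_1e_1'+w_0e_0'=g^*-g_0,\qquad e_1'-e_0'=\Delta^\perp .
$$
The vector $\widehat f_1^\perp-\widehat f_0^\perp$ has zero mean in every bin. By condition 3 of Assumption 1 and (13),
$$
\begin{aligned}
\|e_1-e_0\|^2&\ge\|\Delta^\perp-(\widehat f_1^\perp-\widehat f_0^\perp)\|^2\\
&\ge\|\Delta^\perp\|^2-2\langle\Delta-c_P,\ \widehat f_1^\perp-\widehat f_0^\perp\rangle
\ \ge\ \|\Delta^\perp\|^2-16\epsilon n/B .
\end{aligned}
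$$
Apply (2) to $(e_1,e_0)$ and to $(e_1',e_0')$, subtract, and take expectations:
$$
\mathbb E\|g^*-\widehat g\|^2\le\|g^*-g_0\|^2+C\Gamma+16\kappa\epsilon n/B. \tag{16}
$$

**Step 3: averaging over the scores.** Conditional unbiasedness gives, with expectations now unconditional,
$$
n\,\mathbb E(\widehat\tau-\tau)^2=\operatorname{Var}\Delta(T)+n\,\mathbb E(\widehat\tau-\bar\Delta)^2 .
$$
Moreover,
$$
\operatorname{Var}\Delta(T)+n^{-1}\mathbb E\sum_i\nu_i=\operatorname{Var}[H\{Y-g^*(T)\}]=V(g^*).
$$
By (3) and $\mathbb Eg_0(T)=\mathbb Eg^*(T)$,
$$
V(g^*)+\frac{\mathbb E\|g^*-g_0\|^2}{n\kappa}=V_\uparrow .
$$
For the joint estimator, (14) and (15) with $B=1$ give regret at most $Cn^{-2/3}$. For the arm-wise estimator, (14) and (16) give regret at most
$$
C\Bigl(n^{-2/3}+\frac Bn+\frac\epsilon B\Bigr).
$$
With $B=1+\lfloor\sqrt{\epsilon n}\rfloor$, this is at most $C(n^{-2/3}+\sqrt{\epsilon/n})$. This completes the proof of Theorem 3. ∎
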